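# How Far Coin-Betting PAC-Bayes Bounds Can Be Tightened

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jang, Jun, Kuzborskij and Orabona (2023) bound the risk of a posterior by maximizing over all mean functions whose optimal log-wealth fits in a budget. The budget is the KL divergence $K$ plus a logarithmic term. We determine how much can be gained over this method on any one data set. The competitors are all valid bounds that depend on $K$ and on the posterior law of the $n$ sorted losses, and that are monotone in those losses. For $\ln n\ll K\ll n$, and away from nearly vacuous values, the largest possible gain is equivalent to reducing the budget by
$$(\omega+o(1))\,K^{1/3}\ln^{2/3}(n/K),$$
where $-\omega=-2.338\ldots$ is the largest zero of the Airy function. The lower bound is non-asymptotic and holds for every sample and every posterior. We match it, including the constant, with a bound that is nowhere worse than the coin-betting one. Both results come from a reduction to random walk excursions under an area penalty.

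## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d., let $f(\theta,X_i)\in[0,1]$ be the loss of a predictor $\theta$, and let $\mu_\theta=\mathbb E f(\theta,X_1)$ be its risk. A PAC-Bayes bound controls $\int\mu_\theta\,dP$ for a posterior $P$ chosen after seeing the data. The price of this freedom is the divergence of $P$ from a fixed prior $P_0$.

Jang et al. (2023) proved that, with probability at least $1-\delta$, for all $n$ and $P$,
$$\int\max_{\lambda\in[-\frac1{1-\mu_\theta},\frac1{\mu_\theta}]}\sum_{i=1}^n\ln\big(1+\lambda(f(\theta,X_i)-\mu_\theta)\big)\,dP(\theta)\le \mathsf{KL}(P\|P_0)+\ln\frac{r_n}{\delta},\tag{1}$$
where $r_n=\sqrt\pi\,\Gamma(n+1)/\Gamma(n+\frac12)$. Their risk bound is the largest value of $\int\mu_\theta\,dP$ over all functions $\theta\mapsto\mu_\theta$ that satisfy (1). It implies versions of the bounds of McAllester (1998), Maurer (2004), and Tolstikhin and Seldin (2013). On this evidence they suggest that (1) is the right inequality for the problem, apart from the constant in its logarithmic term.

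The three older bounds use one or two empirical moments, whereas the program of Jang et al. uses the whole empirical loss distribution of each predictor. We ask whether a different use of the same information could do better.

**Our contributions: a cube-root law.** We allow any valid bound that depends on $K=\mathsf{KL}(P\|P_0)$ and on the posterior law of the empirical loss distribution, provided that smaller losses never make it larger. No assumption is made about how it is proved. We measure its advantage by the reduction in the right-hand side of (1) that would give the same value.

Theorem 3 shows that, unless the competing bound is close to 1, this advantage is at most
$$(\omega+\eta)K^{1/3}\ln_+^{2/3}(n/K)+O(K^{1/3}+\ln n)$$
for any fixed $\eta>0$. Consequently, for $K\gg\ln n$, no competitor can shorten the margin between the coin-betting bound and the empirical risk by more than a fraction $O((\ln n/K)^{2/3})$.

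Theorem 4 shows that the leading term is attained throughout $\ln n\ll K\ll n$. The coin-betting bound is therefore not optimal to within a logarithmic term: for $K=\sqrt n$, it can be beaten by more than $n^{1/6}$ nats.

**Organization of the paper.** Section 2 reviews earlier work and Section 3 defines the competitors. Section 4 connects the coin-betting program to random walks. Section 5 states the theorems and derives them from two random walk estimates, which are proved in Appendix A.

## 2 Related Work

**Optimality of PAC-Bayes bounds.** Foong et al. (2021) and Hellström and Guedj (2024) identify the limits of bounds obtained by applying change of measure to a convex function of the empirical and true risks. Those results concern one proof technique and one empirical moment, so they do not cover the program of Jang et al. Kuzborskij et al. (2024) improve on (1) by changing the divergence, which we keep fixed. Testing a bound against many independent hypotheses is a classical device (see Langford, 2002), and we use a version of it.

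**Optimality for a single mean.** Inequality (1) extends a result of Orabona and Jun (2024). The optimal log-wealth is the dual form of an information projection (Honda and Takemura, 2010), and Lemma 1 is an integrated form of that duality. Shekhar and Ramdas (2023) give lower bounds on interval widths in terms of the true distribution, which betting matches up to a constant factor and a logarithmic term. Van Parys et al. (2021), Deep et al. (2025) and Ming et al. (2026) prove asymptotic optimality to first order. Our result holds at each sample and has a sharp second-order term. To our knowledge this is new even for a single mean (Section 5.4).

The idea of limiting a confidence bound through the probability of outcomes at least as favourable as the observed one is due to Buehler (1957). See also Fienberg et al. (1977) and Learned-Miller and Bissias (2025).

**Walks under an area penalty.** Cube roots and Airy functions are familiar for walks above a curved barrier or under an area penalty (Ferrari and Spohn, 2005; Ioffe et al., 2015; Mallein, 2015; Ott and Velenik, 2025). Stochastic comparison is a standard tool there (Caputo et al., 2019). The rate in Lemma 8 belongs to this literature, and we prove it only for completeness. Our problem needs two further kinds of uniformity: over arbitrarily irregular penalties, and over all time-dependent Poisson step laws.

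## 3 Definitions

Fix $n\ge2$ and $\delta\in(0,\frac12]$. Write $z_+=\max\{z,0\}$ and $\ln_+z=(\ln z)_+$. A *problem* consists of a data distribution, a measurable loss $f$ with values in $[0,1]$, and a prior $P_0$.

Let $\mathcal O_n=\{x\in[0,1]^n:x_1\le\dots\le x_n\}$, ordered coordinatewise. Let $\hat x(\theta)\in\mathcal O_n$ be the sorted vector of the losses of $\theta$. The *profile* $\nu_P$ of a posterior is the law of $\hat x(\theta)$ for $\theta\sim P$, with the sample held fixed. We write $\nu\preceq\nu'$ if the two profiles can be coupled so that $x\le x'$. We identify a point mass with its location.

A *certificate* is a function $U(\nu,K)$.

- It is *valid* if, in every problem, with probability at least $1-\delta$ we have $\int\mu_\theta\,dP\le U(\nu_P,K)$ for all $P$ and all finite $K\ge\mathsf{KL}(P\|P_0)$.
- It is *monotone* if $\nu\preceq\nu'$ implies $U(\nu,K)\le U(\nu',K)$.

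For $x\in\mathcal O_n$, $m\in[0,1]$ and $B\ge0$, set
$$\psi(x,m)=\sup_{\lambda\ge0,\ \lambda(1-m)\le1}\ \sum_{i=1}^n\ln\big(1+\lambda(m-x_i)\big),$$
$$M(\nu,B)=\sup\Big\{\int m(x)\,d\nu:\ \int\psi(x,m(x))\,d\nu\le B\Big\},$$
where $m(\cdot)$ ranges over measurable functions into $[0,1]$.

The function $\psi$ is nonincreasing in $x$, and it is nondecreasing and convex in $m$ (Honda and Takemura, 2010). It vanishes when $m$ is at most the average of $x$, and otherwise equals the integrand of (1). By convexity, a mean function can be replaced by its conditional average given $\hat x(\theta)$. The upper confidence bound of Jang et al. is therefore
$$U_{\rm cb}(\nu,K)=M\big(\nu,\ K+\ln(r_n/\delta)\big).$$
It is valid by (1), and conditional averaging along a coupling shows that it is monotone. Lower confidence bounds are handled by replacing $f$ with $1-f$.

Finally, $-\omega$ is the largest zero of the Airy function $\mathrm{Ai}$, and
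$$c_0=2^{-1/3}\omega,\qquad \gamma=K^{1/3}\ln_+^{2/3}(n/K).$$

## 4 Warm-up: From Bets to Excursions

A monotone certificate cannot be small at $x$ if a loss distribution with a large mean produces samples below $x$ often enough. We first extract such a distribution from the coin-betting program, and then express the probability of this event.

**The distribution selected by the program.** Fix $t>0$ and $x\in\mathcal O_n$. The equation $\sum_i(1+t(m-x_i))^{-1}=n$ has a unique solution $m^\circ>x_n-1/t$. This solution lies in $[x_1,x_n]$ and is continuous in $(t,x)$. Define
$$m_t(x)=\max\{m^\circ,1-1/t\},\qquad w_i=\frac1{1+t(m_t(x)-x_i)},\qquad \ell_t(x)=-\sum_i\ln w_i .$$
Then
$$\frac1{1+t}\le w_1\le\dots\le w_n,\qquad \sum_iw_i\le n,\qquad 0\le\ell_t(x)\le n\ln(1+t).\tag{2}$$
Let $G_{t,x}$ be the distribution that puts mass $w_i/n$ on each $x_i$ and the remaining mass on 1.

**Lemma 1.** *The mean of $G_{t,x}$ is $m_t(x)$. For every profile $\nu$,*
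$$M\Big(\nu,\int\ell_t\,d\nu\Big)=\int m_t\,d\nu .$$

*Proof.* The remaining mass is positive only when $1+t(m_t-1)=0$. Hence $\int(1+t(m_t-y))\,dG_{t,x}(y)=1$, which identifies the mean.

For any $\lambda$ allowed in $\psi(x,m_t)$, Jensen's inequality gives
$$\sum_i\ln\big(w_i(1+\lambda(m_t-x_i))\big)\le n\ln\int(1+\lambda(m_t-y))\,dG_{t,x}(y)=0 .$$
Thus $\psi(x,m_t)\le\ell_t$, and the function $m_t$ is feasible.

For $m<1$, put $z=1+t(m_t-m)$. Since $z\ge t(1-m)$, the bet $\lambda=t/z$ is allowed in $\psi(x,m)$. It gives
$$\psi(x,m)\ge\ell_t-n\ln z\ge\ell_t+nt(m-m_t).$$
The resulting linear bound extends to $m=1$ by monotonicity. Integrating it shows that no feasible function has a larger integral than $m_t$. ∎

**Samples below a given vector.** For $h\in[0,\infty)^L$, let $\xi_i\sim\mathrm{Poi}(h_i)$ be independent, and let $W_i=\sum_{j\le i}(\xi_j-1)$, with $W_0=0$. The path is an *excursion* if it is nonnegative and $W_L=0$. For a penalty $a\in[0,\infty)^L$, define
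$$Z_L^h(a)=\mathbb E\Big[e^{-\sum_{i=1}^La_iW_i};\ W\text{ is an excursion}\Big].$$
Unless specified otherwise, $h_i=1$ for all $i$, and we then omit the superscript.

**Lemma 2.** *Throw $n$ balls independently, each landing in cell $i\le n$ with probability $g_i$, where $\sum_i g_i\le1$. Given $0<w_1\le\dots\le w_n$, put $h_i=ng_i/w_i$ and*
$$a_i=\ln(w_{i+1}/w_i)\quad(i<n),\qquad a_n=0.\tag{3}$$
*The probability that cells $1,\dots,i$ receive at least $i$ balls for every $i\le n$ equals*
$$\frac{n!}{n^n}\,e^{\sum_ih_i}\Big(\prod_iw_i\Big)Z_n^h(a).$$

*Proof.* A count vector $k$ with sum $n$ has probability
$$n!\prod_i\frac{g_i^{k_i}}{k_i!}=\frac{n!}{n^n}e^{\sum_i h_i}\,\mathbb P(\xi=k)\prod_iw_i^{k_i}.$$
The stated event says that $s_i=\sum_{j\le i}(k_j-1)$ is an excursion. Summation by parts gives $\sum_i(k_i-1)\ln w_i=-\sum_ia_is_i$. Now sum over $k$. ∎

Recall that $1\le n!e^n/n^n\le e\sqrt n$. Let $p_t(x)$ be the probability that a sorted sample of size $n$ from $G_{t,x}$ is at most $x$. Lemma 2 with $g_i=w_i/n$ gives
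$$p_t(x)\ge e^{-\ell_t(x)}Z_n(a).\tag{4}$$
The coin-betting program accounts for the first factor. The second factor measures the room left for a competitor.

## 5 Main Results

**Theorem 3 (Lower bound).** *For $\varepsilon,\eta\in(0,1)$ there is a constant $C=C(\varepsilon,\eta)$ with the following property. Put*
$$\Delta=(\omega+\eta)\gamma+C(K^{1/3}+\ln n).$$
*For every $n\ge2$, every valid monotone certificate $U$, every profile $\nu$, and every $K$ with $K>\Delta$,*
$$U(\nu,K)\ge\min\{M(\nu,K-\Delta),\ 1-\varepsilon\}.$$

Only validity at the one sample size $n$ is assumed, so the theorem also applies to time-uniform bounds.

**Theorem 4 (Matching construction).** *Fix $\delta\in(0,\frac12]$ and $\eta\in(0,1)$. Let $K=K_n$ satisfy $K/\ln n\to\infty$ and $K/n\to0$. For all large $n$, there are a valid monotone certificate $U$ and a vector $x^*\in\mathcal O_n$ such that $U\le U_{\rm cb}$ everywhere and*
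$$U(x^*,K)<M\big(x^*,\ K-(\omega-\eta)\gamma\big)=\tfrac12 .$$

In this range $\gamma=o(K)$ and $K^{1/3}=o(\gamma)$. Also $\ln n=o(\gamma)$, as one sees by treating $K\le\sqrt n$ and $K>\sqrt n$ separately. So for fixed $\varepsilon\le\frac12$, the two theorems identify the largest possible saving as $(\omega+o(1))\gamma$.

The lower bound can also be expressed through widths. Let $\hat\mu(\nu)=\int\frac1n\sum_ix_i\,d\nu$ be the empirical risk.

**Corollary 5.** *In the setting of Theorem 3, if $U_{\rm cb}(\nu,K)\le1-\varepsilon$, then*
$$U(\nu,K)-\hat\mu(\nu)\ \ge\ \frac{K-\Delta}{K+\ln(r_n/\delta)}\,\big(U_{\rm cb}(\nu,K)-\hat\mu(\nu)\big).$$

*Proof.* Convexity of $\psi(x,\cdot)$ makes $M(\nu,\cdot)$ concave, and $M(\nu,0)\ge\hat\mu(\nu)$. Apply Theorem 3. ∎

For fixed $\delta,\varepsilon$ and $K/\ln n\to\infty$, the fraction is $1-O((\ln n/K)^{2/3})$. This is uniform over profiles, including those with arbitrarily small variance, and it allows $K$ to be proportional to $n$.

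**The role of monotonicity.** Some restriction on competitors is needed. If $x$ has distinct entries, then $\mathbb P(\hat x(\theta)=x)\le n!/n^n$ in every problem. By Markov's inequality, with probability at least $1-\delta$, no posterior with divergence below $n-\ln(e\sqrt n/\delta)$ has profile $x$. A valid certificate could therefore report risk zero there.

For a certificate that need not be monotone, such as an empirical Bernstein bound, our proof still gives the lower bound of Theorem 3 for $U(\nu',K)$ at some $\nu'\preceq\nu$.

### 5.1 Two estimates for excursions

The theorems rest on the following propositions, proved in Appendix A.

**Proposition 6.** *For $\Lambda>0$ and $\eta\in(0,1)$ there is $C=C(\Lambda,\eta)$ such that the following holds. Let $n\ge2$, let $-\Lambda\le v_1\le\dots\le v_n\le\ln n$, and suppose $\sum_i(e^{v_i}-1-v_i)\le\ell$. Define $a$ by (3) with $w_i=e^{v_i}$. Then, for every $D\ge\max\{\ell,1\}$,*
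$$-\ln Z_n(a)\le(\omega+\eta)\,\ell^{1/3}\ln_+^{2/3}(n/D)+C(D^{1/3}+\ln n).$$

**Proposition 7.** *Let $B/\ln n\to\infty$ and $B/n\to0$. For large $n$ there are $\frac34\le w_1<\dots<w_n\le\frac54$ with $\sum_iw_i=n$ and $-\sum_i\ln w_i=B$, whose penalty (3) satisfies*
$$\sup_{h\in[0,\infty)^n}Z_n^h(a)\le\exp\big(-(\omega-o(1))B^{1/3}\ln^{2/3}(n/B)\big).$$

Informally, a slowly varying penalty costs $c_0\sum_i a_i^{2/3}$, while the budget is about $\frac12\sum_i v_i^2$. For a given budget, the cost is largest when $|v_i|$ decays as the inverse square root of the distance from $i$ to the nearer end. All scales between $B$ and $n$ then contribute equally, which explains the logarithm.

### 5.2 Proof of Theorem 3

Put $B=K-\Delta$. We take $C\ge2$, so that $K\ge1$.

By (2) and dominated convergence, $t\mapsto\int\ell_t\,d\nu$ is continuous and tends to zero as $t\to0$. If it equals $B$ at some $t\le1/\varepsilon$, choose that $t$. Otherwise choose $t=1/\varepsilon$, for which $m_t\ge1-\varepsilon$. Using Lemma 1 in the first case, we have in both cases
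$$\int\ell_t\,d\nu\le B,\qquad\int m_t\,d\nu\ge\min\{M(\nu,B),1-\varepsilon\}.\tag{5}$$

Write $p(x)=p_t(x)$. By (2), Proposition 6 applies to $v_i=\ln w_i$ with $\Lambda=\ln(1+1/\varepsilon)$, $\ell=\ell_t(x)$ and $D=\ell_t(x)+K$. Combine it with (4), integrate over $x$, and use concavity of the cube root. For some $C'=C'(\varepsilon,\eta)$, this gives
$$\int\ln\frac1{p(x)}\,d\nu\le B+(\omega+\eta)\gamma+C'\big((2K)^{1/3}+\ln n\big)\le K-3,\tag{6}$$
where the last step fixes the choice of $C$.

We now build a problem. A data point is a sequence $X=(V_1,V_2,\dots)$ of independent uniform variables. A predictor is a pair $\theta=(x,j)\in\mathcal O_n\times\{1,2,\dots\}$. Its loss is the quantile function of $G_{t,x}$ evaluated at $V_j$, so its risk is $m_t(x)$. The prior draws $x\sim\nu$ and then chooses $j$ with probability $p(x)(1-p(x))^{j-1}$.

Given the sample, let $j(x)$ be the first $j$ for which the sorted losses of $(x,j)$ are at most $x$. For each $x$, this index is geometric with parameter $p(x)>0$. By Fubini's theorem, it is almost surely finite for $\nu$-almost every $x$.

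Let $P$ be the law of $(x,j(x))$ for $x\sim\nu$. Then $\nu_P\preceq\nu$, the risk of $P$ is $\int m_t\,d\nu$, and
$$\mathsf{KL}(P\|P_0)=\int\ln\frac1{p(x)}\,d\nu+\int(j(x)-1)\ln\frac1{1-p(x)}\,d\nu,$$
with $0\cdot\infty=0$. The second integral has expectation at most 1, because $\frac{1-p}p\ln\frac1{1-p}\le1$. By (6) and Markov's inequality, $\mathsf{KL}(P\|P_0)\le K$ with probability at least $2/3$.

Since $\delta\le\frac12$, this event intersects the event on which $U$ is correct. On the intersection,
$$\int m_t\,d\nu\le U(\nu_P,K)\le U(\nu,K).$$
The two outer quantities are deterministic, so (5) finishes the proof. ∎

### 5.3 Proof of Theorem 4

Put $B=K-(\omega-\eta)\gamma=(1-o(1))K$, and take $w$ from Proposition 7. Define
$$x_i^*=\tfrac32-1/w_i\in[\tfrac16,\tfrac7{10}].$$
These $w_i$ are the weights of Section 4 for $x=x^*$ and $t=1$, with $m_1(x^*)=\frac12$ and $\ell_1(x^*)=B$. Lemma 1 gives $M(x^*,B)=\frac12$.

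**A bound below $x^*$.** Fix a problem and a predictor $\theta$. Let $g_i$ be the probabilities that its loss lies in the cells $[0,x_1^*],(x_1^*,x_2^*],\dots,(x_{n-1}^*,x_n^*]$. The event in Lemma 2 is then exactly $\{\hat x(\theta)\le x^*\}$.

Every $y$ in cell $i$ satisfies $1/w_i\le\frac32-y$, so $\sum_ih_i\le n(\frac32-\mu_\theta)$. Therefore
$$\mathbb P(\hat x(\theta)\le x^*)\le e^{-\Psi-n(\mu_\theta-1/2)},\qquad \Psi:=B-\ln\sup_hZ_n^h(a)-\ln(e\sqrt n).\tag{7}$$
Proposition 7 gives $\Psi\ge K+(\eta-o(1))\gamma$.

By (7) and Markov's inequality, with probability at least $1-\delta/4$,
$$\int\mathbf 1\{\hat x(\theta)\le x^*\}\,e^{n(\mu_\theta-1/2)}\,dP_0\le 4e^{-\Psi}/\delta .$$
Apply the Donsker–Varadhan inequality $\int F\,dP\le\mathsf{KL}(P\|P_0)+\ln\int e^F dP_0$, with $e^F$ equal to this integrand. It shows that the certificate
$$U_1(\nu,K')=\begin{cases}\dfrac12+\dfrac{K'+\ln(4/\delta)-\Psi}{n}&\text{if }\nu\{x:x\le x^*\}=1,\\[1mm]+\infty&\text{otherwise}\end{cases}$$
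fails with probability at most $\delta/4$. It is monotone, and $U_1(x^*,K)<\frac12$ for large $n$.

**Combining the certificates.** It remains to show that, at a fixed large $n$, $U_{\rm cb}$ fails with probability at most $3\delta/4$. Then $U=\min\{U_{\rm cb},U_1\}$ has all the required properties.

If $\mu_\theta\in\{0,1\}$, then $\psi(\hat x(\theta),\mu_\theta)=0$ almost surely. Otherwise $e^{\psi(\hat x(\theta),\mu_\theta)}$ is a supremum of functions affine in each loss, so it is convex in each loss separately. Its expectation can only increase when the losses are replaced, one at a time, by Bernoulli variables of mean $\mu_\theta$.

For Bernoulli losses, the wealth of any bet is a likelihood ratio between two Bernoulli laws. Bounding it by the maximum likelihood ratio gives
$$\mathbb E\,e^{\psi(\hat x(\theta),\mu_\theta)}\le\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\le e^{1/(12n)}\sqrt{\pi n/2}+2,$$
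where the second inequality is from Maurer (2004, Theorem 1). Since $r_n\ge\sqrt{\pi n}$, the right side is at most $3r_n/4$ for large $n$. The Markov and Donsker–Varadhan inequalities now give the failure probability $3\delta/4$. ∎

### 5.4 A single mean at high confidence

The same law holds without a posterior. Let $u$ be a nondecreasing function of the sorted sample that bounds the mean of every distribution on $[0,1]$ from above with probability at least $1-e^{-K}$. If $K>\Delta$, then
$$u(x)\ge\min\{M(x,K-\Delta),1-\varepsilon\}\qquad\text{for every }x\in\mathcal O_n.$$
Indeed, (6) for the point mass at $x$ gives $p_t(x)>e^{-K}$. This forces $u(x)\ge m_t(x)$, and (5) applies.

Conversely, in the setting of Theorem 4, let $u(x)=\min\{1,\frac12+(K-\Psi)/n\}$ for $x\le x^*$, and let $u(x)=1$ otherwise. This monotone bound has the required coverage by (7), and $u(x^*)<M(x^*,K-(\omega-\eta)\gamma)$ for large $n$.

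## 6 Conclusions, limitations, and future work

Once the divergence is much larger than $\ln n$, the program of Jang et al. is optimal to first order among monotone certificates, at every profile where its value is bounded away from 1. For $\ln n\ll K\ll n$, the most that can be saved is $(\omega+o(1))K^{1/3}\ln^{2/3}(n/K)$ nats.

The certificate in Theorem 4 is tailored to a vector chosen in advance, and we do not propose it as a practical replacement. Theorem 3 does not cover bounds that use other divergences, the order of the examples, or correlations between the losses of different predictors. It also does not determine the optimal logarithmic term or the dependence on $\delta$. When $K$ is proportional to $n$, it limits the saving to $O(n^{1/3})$, and the sharp constant in that regime remains open.

## Appendix A. Remaining proofs

Put $\varphi(y)=\mathrm{Ai}(y-\omega)$. We use the following standard facts: $\varphi''=(y-\omega)\varphi$, $\varphi(0)=0$, $\varphi'(0)>0$, $\varphi>0$ on $(0,\infty)$, and $\varphi$ and all its derivatives vanish at $+\infty$. When $h_i=1$, the steps $0$ and $-1$ each have probability $1/e$.

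### A.1 Three lemmas for Proposition 6

For a scalar $a\ge0$, the sequence $Z_L(a,\dots,a)$ is supermultiplicative and lies in $[e^{-L},1]$. Hence the limit
$$\Phi(a)=-\lim_{L\to\infty}\frac1L\ln Z_L(a,\dots,a)$$
exists and lies in $[0,1]$.

**Lemma 8 (Constant penalty).** *For each $\eta>0$ there is $C$ such that $\Phi(a)\le(c_0+\eta)a^{2/3}+Ca$ for all $a\ge0$.*

*Proof.* Since $\Phi$ is nondecreasing and at most 1, it suffices to treat small $a>0$.

Choose $\tau>0$ with $\tau(\eta+\omega)y\le\eta\varphi(y)$ on $[0,\omega]$, and let $\chi(y)=\varphi(y)-\tau(1-e^{-y})$ for $y\ge0$. Then $\chi(0)=0$, $\chi>0$ on $(0,\omega]$, and $\{\chi>0\}\subset[0,Y]$ for some finite $Y$. On $\{\chi>0\}$,
$$\chi''-(y-\omega-\eta)\chi=\big[\eta\chi+\tau(y-\omega)(1-e^{-y})\big]+\tau e^{-y}\ge\tau e^{-Y}.$$
Here the bracket is nonnegative for $y\le\omega$ by the choice of $\tau$, and for $y>\omega$ because both its terms are.

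Let $\kappa=(2a)^{1/3}$ and $u(s)=\chi(\kappa(s+1))_+$ for integers $s\ge-1$, so that $u(-1)=0$. Suppose $u(s)>0$ and put $y=\kappa(s+1)$. Since $as\le\kappa^2y/2$, Taylor's theorem gives, for $\xi\sim\mathrm{Poi}(1)$,
$$e^{-as}\,\mathbb Eu(s+\xi-1)\ge e^{-\kappa^2y/2}\,\mathbb E\chi(y+\kappa(\xi-1))=\chi(y)+\frac{\kappa^2}2\big(\chi''(y)-y\chi(y)\big)+O(\kappa^3),$$
uniformly in such $s$. For small $\kappa$, this is at least $(1-(\omega+\eta)\kappa^2/2)u(s)$. The same lower bound is trivial for $s\ge0$ with $u(s)=0$. Iterating,
$$\mathbb E\big[e^{-a\sum_{i<L}W_i}u(W_L);\ W_0,\dots,W_L\ge0\big]\ge(1-(\omega+\eta)\kappa^2/2)^Lu(0).$$

The function $u$ is bounded and vanishes above $Y/\kappa$, and $u(0)>0$. Each contributing path can be completed to an excursion by $\lceil Y/\kappa\rceil$ steps equal to $-1$ or $0$, at a cost independent of $L$. Thus $\Phi(a)\le-\ln(1-(\omega+\eta)\kappa^2/2)$. Since $\kappa^2/2=2^{-1/3}a^{2/3}$, this is at most $(c_0+\eta)a^{2/3}$ for small $a$. ∎

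The next lemma bounds the cost of an irregular penalty by the cost of its average.

**Lemma 9 (Averaging).** *Let $a\in[0,\infty)^L$ have sum $R$. Consider a walk of length $L$ with steps $\mathrm{Poi}(1)-1$, conditioned to be nonnegative and to have prescribed feasible endpoints in $\{0,\dots,H\}$. Then*
$$\mathbb E\,e^{-\sum_ia_iW_i}\ge\exp\big(-HR-L\Phi(R/L)\big).$$

*Proof.* We use the four functions theorem (Ahlswede and Daykin, 1978). It states that if nonnegative functions on a finite distributive lattice satisfy $F_1(s)F_2(s')\le F_3(s\wedge s')F_4(s\vee s')$ for all $s,s'$, then $\sum F_1\sum F_2\le\sum F_3\sum F_4$.

Let $q(s)$ be the product of the step probabilities of a path $s$. At each time, the increments of $s\wedge s'$ and $s\vee s'$ lie between those of $s$ and $s'$ and have the same sum. The Poisson law is log-concave, so $q(s)q(s')\le q(s\wedge s')q(s\vee s')$.

Let $\mathcal A,\mathcal B$ be nonempty finite sets of paths of positive weight such that $s\wedge s'\in\mathcal A$ and $s\vee s'\in\mathcal B$ whenever $s\in\mathcal A$ and $s'\in\mathcal B$. Let $F\ge0$ be nonincreasing. Applying the theorem to $q\mathbf 1_{\mathcal A}$, $Fq\mathbf 1_{\mathcal B}$, $Fq\mathbf 1_{\mathcal A}$, $q\mathbf 1_{\mathcal B}$ gives
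$$\mathbb E_{\mathcal A}F\ge\mathbb E_{\mathcal B}F,\tag{8}$$
where the expectations use the normalized weights $q$.

First let $\mathcal A$ be the paths in the statement, and let $\mathcal B$ be the excursions raised by $H$. By (8), the expectation in the lemma is at least $e^{-HR}Z_L(a)/Z_L(0)$.

Next extend $a$ periodically. Let $\mathcal B$ be the excursions of length $(k+1)L$, and let $\mathcal A$ be those that vanish at all multiples of $L$. Since $Z_{(k+1)L}(0)\le1$, (8) gives
$$\big(Z_L(a)/Z_L(0)\big)^{k+1}\ge Z_{(k+1)L}(a)\ge e^{-L}Z_{kL}(a_{r+1},\dots,a_{r+kL})\qquad(1\le r\le L).$$
The second inequality retains only paths whose first $r$ and last $L-r$ steps are zero. Averaging over $r$ and using Jensen's inequality bounds the left side from below by $e^{-L}Z_{kL}(R/L,\dots,R/L)$. Taking $k$th roots and letting $k\to\infty$ gives $Z_L(a)/Z_L(0)\ge e^{-L\Phi(R/L)}$. ∎

The third lemma will keep the endpoint heights $H$ small.

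**Lemma 10 (A corridor).** *Let $b_0,\dots,b_n\ge0$ satisfy $b_{i+1}\ge b_i-1$ and $b_n=0$. The probability that $W$ is an excursion with $W_i\le25+\sqrt{b_i}$ for all $i$ is at least*
$$\exp\Big(-30-\sum_{i=0}^{n-1}\frac{600}{600+b_i}\Big).$$

*Proof.* For $n\le25$, use the zero path. Otherwise put $k=n-25$, $\beta_i=600+b_i$ and $Y_i=W_i+1$.

Stopped at zero, $Y$ is a nonnegative martingale. Let $\mathbb P'$ have density $Y_k\mathbf 1\{Y_1,\dots,Y_k>0\}$. Under $\mathbb P'$, the step from $y\ge1$ is $\zeta=\mathrm{Poi}(1)-1+\mathrm{Bernoulli}(1/y)$, with independent summands. Thus
$$\mathbb E'\zeta=1/y,\qquad\mathbb E'\zeta^2=1+1/y,\qquad\mathbb P'(\zeta=-1)=(1-1/y)/e.$$

Let $\beta\ge600$ and $z=\beta-y^2>0$. Write $\beta-1-(y+\zeta)^2=z+R$, where $R=-1-2y\zeta-\zeta^2$. Then $\mathbb E'R\ge-5$, and $R=2(y-1)$ when $\zeta=-1$. From $(z+R)_+^2\ge z^2+2zR+R_+^2$ we obtain
$$\mathbb E'(z+R)_+^2\ge z^2-10z+\frac{4(y-1)^3}{ey}\ge\Big(1-\frac{300}\beta\Big)z^2\ge e^{-600/\beta}z^2 .$$
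The middle inequality has two cases. If $y^2<\beta/2$, then $10z\le20z^2/\beta$. If $y^2\ge\beta/2$, then $4(y-1)^3/(ey)\ge\beta/12$, and $10z\le300z^2/\beta+\beta/12$.

Set $u_i=(1-Y_i^2/\beta_i)_+^2$. Since $\beta_{i+1}\ge\beta_i-1$, the preceding bound gives $\mathbb E'[u_{i+1}\mid Y_0,\dots,Y_i]\ge e^{-600/\beta_i}u_i$. Iterate this on the event that all earlier $u_i$ are positive. As $u_0\ge\frac12$ and $u_k\le1$,
$$\mathbb P'(Y_i^2<\beta_i\text{ for all }i\le k)\ge\tfrac12\exp\Big(-\sum_{i<k}600/\beta_i\Big).$$

On this event $Y_k<25$, because $b_k\le25$. Returning to $\mathbb P$ therefore costs a factor of at most 25. In the last 25 steps, require the walk to descend to zero and remain there, which has probability $e^{-25}$. Finally, $e^{-25}/50\ge e^{-30}$. ∎

### A.2 Proof of Proposition 6

Constants $C$ depend only on $\Lambda$ and $\eta$ and may change from line to line. It suffices to prove the bound with $\omega+O(\eta)$ in place of $\omega+\eta$, where the implied constant is absolute. Put
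$$J=\ln_+(n/D),\qquad d_i=1+\min\{i,n-i\},\qquad v_{n+1}=v_n .$$
Note that $\sum_ia_i=v_n-v_1\le C\ln n$.

**Step 1: consequences of the budget.** For $v\ge-\Lambda$ we have $v^2+v^4\le C(e^v-1-v)$. Since the $v_i$ are sorted, at least $d_i/2$ of them have absolute value at least $\max\{|v_i|,|v_{i+1}|\}$. Hence
$$\max\{|v_i|,|v_{i+1}|\}\le C\min\{(\ell/d_i)^{1/2},(\ell/d_i)^{1/4}\}.\tag{9}$$

For an interval $I=\{p,\dots,q\}\subset\{1,\dots,n\}$, summation by parts gives
$$\sum_{i\in I}a_i\sqrt{d_i}=v_{q+1}\sqrt{d_q}-v_p\sqrt{d_p}+\sum_{i=p+1}^qv_i\big(\sqrt{d_{i-1}}-\sqrt{d_i}\big).$$
Each nonzero difference in the last sum has square at most $1/(4\min\{d_{i-1},d_i\})$. Each index attains this minimum for at most one such difference. By (9) and the Cauchy–Schwarz inequality,
$$\sum_{i\in I}a_i\sqrt{d_i}\le C\sqrt\ell+\frac12\Big(\sum_{i\in I}v_i^2\Big)^{1/2}\Big(\sum_{i\in I}\frac1{d_i}\Big)^{1/2}.\tag{10}$$
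In particular, $\sum_{i=1}^na_i\sqrt{d_i}\le C\sqrt{\ell\ln n}$.

**Step 2: cutting into blocks.** Partition $\{1,\dots,n\}$ into the maximal intervals $(i_{j-1},i_j]$ on which $\lfloor\log_{1+\eta}d_i\rfloor$ is constant. There are at most two blocks for each value, and at most $C\ln n$ in total. For block $j$, let $L_j$ be its length, $R_j$ the sum of its penalties, and $\rho_j$ its smallest $d_i$. Then $L_j\le2\rho_j$, and $d_{i_{j-1}},d_{i_j}\le2\rho_j$.

Put $A=1+\ell/\ln n$, and apply Lemma 10 to
$$b_i=\min_{j\ge0}\big\{(d_{i_j}-1)/A+|i-i_j|\big\}.$$
This sequence is 1-Lipschitz and has $b_n=0$. Moreover, $b_i$ is at least $(d_i-1)/A$, and at least the distance from $i$ to the nearest cut point. So the sum of $1/(600+b_i)$ over block $j$ is at most
$$4\sum_{r=0}^{L_j}\frac1{\rho_j/A+1+r}\le4\ln(1+3A).$$
It follows that, with probability at least $\exp(-C\ln n\,\ln(1+A))$, the walk is an excursion with $W_{i_j}\le25+\sqrt{d_{i_j}/A}$ at every cut point.

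Given that $W$ is an excursion and given its values at the cut points, its pieces are independent nonnegative bridges. Apply Lemma 9 to each piece, with $H_j=\lfloor25+\sqrt{2\rho_j/A}\rfloor$. By Step 1,
$$\sum_jH_jR_j\le C\ln n+C\sqrt{(\ell\ln n)/A}\le C\ln n .$$
Together with Lemma 8, this yields
$$-\ln Z_n(a)\le(c_0+\eta)\sum_j(L_jR_j^2)^{1/3}+C\ln n\,\ln\Big(2+\frac\ell{\ln n}\Big).\tag{11}$$

**Step 3: summing the blocks.** By (9), we can choose $C_1=C_1(\Lambda,\eta)\ge2$ so that $|v_i|\le\eta$ whenever $d_i\ge C_1D$. Call a block *inner* if $\rho_j\ge C_1D$, and *outer* otherwise.

For an outer block, (9) gives $R_j\le C(\ell/\rho_j)^{1/4}$, so $(L_jR_j^2)^{1/3}\le C(\rho_j\ell)^{1/6}$. Summing a geometric series, the outer blocks contribute at most $CD^{1/3}$.

The inner blocks, if there are any, form an interval $I$. On this interval $e^{v_i}-1-v_i\ge e^{-\eta}v_i^2/2$, and so
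$$\sum_{i\in I}v_i^2\le2e^\eta\ell,\qquad\sum_{i\in I}\frac1{d_i}\le2\sum_{2D\le k\le n}\frac1k\le2J .$$
Hölder's inequality and (10) give
$$\begin{aligned}\sum_{\rm inner}(L_jR_j^2)^{1/3}&\le\Big(\sum_{\rm inner}R_j\sqrt{\rho_j}\Big)^{2/3}\Big(\sum_{\rm inner}\frac{L_j}{\rho_j}\Big)^{1/3}\\&\le\big(C\sqrt\ell+\sqrt{e^\eta\ell J}\big)^{2/3}\big(2(1+\eta)J\big)^{1/3}\\&\le\big(2^{1/3}+O(\eta)\big)\ell^{1/3}J^{2/3}+C\ell^{1/3}.\end{aligned}$$
The last line uses $CJ^{1/3}\le\eta J^{2/3}+C^2/\eta$. Since $2^{1/3}c_0=\omega$, the first term of (11) satisfies the required bound.

It remains to bound the second term of (11). If $D\le\sqrt n$, then $\ln n\le2J$. The inequality $C\ln(2+y)\le\eta y^{1/3}+C'$ bounds the term by $2\eta\ell^{1/3}J^{2/3}+C'\ln n$. If $D>\sqrt n$, the term is at most $C\ln D\,\ln(2+2D)\le C'D^{1/3}$. ∎

### A.3 Proof of Proposition 7

The intensities $h_i$ are now arbitrary, so the walk may have any deterministic drift that these steps allow. We handle this with an operator norm estimate on $\ell^2(\mathbb Z)$.

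For an integer $k\ge1$, let $\mathsf D_k$ be multiplication by $e^{-s/(2k)}\mathbf 1\{s\ge0\}$. Let $\mathsf Q_{k,H}$ be the transition matrix of the step $\mathrm{Poi}(H)-k$.

**Lemma 11.** *As $k\to\infty$,*
$$\sup_{H\ge0}\|\mathsf D_k\mathsf Q_{k,H}\mathsf D_k\|\le\exp\big(-(c_0-o(1))k^{-1/3}\big).$$

*Proof.* Fix $\eta\in(0,\frac12)$ and omit the subscripts.

Suppose first that $H\le(1-\eta)k$. The entry $(s,s')$ of $\mathsf{DQD}$ is at most $e^{(s'-s)/(2k)}\mathsf Q(s,s')$. This is a convolution kernel of total mass
$$\exp\big(H(e^{1/(2k)}-1)-\tfrac12\big)\le\exp(-\eta/2+O(1/k)).$$
The mass bounds the norm, and it is small enough for large $k$.

Now suppose $H>(1-\eta)k$. Let $\zeta$ be the difference of two independent $\mathrm{Poi}((1-\eta)k/2)$ variables, and let $\mathsf Q'$ be its transition matrix. The Fourier multiplier of $\mathsf Q$ has modulus $e^{-H(1-\cos\vartheta)}$. This is at most $e^{-(1-\eta)k(1-\cos\vartheta)}$, the multiplier of $\mathsf Q'$. By Plancherel's identity and the Cauchy–Schwarz inequality,
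$$|\langle\mathsf Du,\mathsf{QD}u'\rangle|\le\langle\mathsf Du,\mathsf Q'\mathsf Du\rangle^{1/2}\langle\mathsf Du',\mathsf Q'\mathsf Du'\rangle^{1/2}.$$
Thus $\|\mathsf{DQD}\|\le\|\mathsf{DQ}'\mathsf D\|$.

For $y\ge0$, let $\chi(y)=\varphi(y+\eta)+\tau$. For sufficiently small $\tau>0$,
$$(y-\omega+2\eta)\chi(y)-\chi''(y)=\eta\varphi(y+\eta)+\tau(y-\omega+2\eta)\ge0\qquad(y\ge0).$$
Extend $\chi$ to a smooth nonnegative function on $\mathbb R$ with bounded fourth derivative.

Put $\kappa=(2/k^2)^{1/3}$ and $\sigma=k\kappa^2/2=(2k)^{-1/3}$. The variable $\zeta$ is symmetric, with variance $(1-\eta)k$ and fourth moment at most $4k^2$. Using Taylor's theorem and $\chi\ge\tau$ on $[0,\infty)$, we get, uniformly in $y\ge0$,
$$\mathbb E\chi(y+\kappa\zeta)\le\chi(y)\exp\big((1-\eta)\sigma(y-\omega+2\eta)+O(\sigma^2)\big).$$
For $y=\kappa s$ we have $\sigma y=s/k$. Hence, for all integers $s\ge0$,
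$$e^{-s/k}\,\mathbb E\chi(\kappa(s+\zeta))\le\lambda\,\chi(\kappa s),\qquad\lambda=\exp\big(-(1-\eta)(\omega-2\eta)\sigma+O(\sigma^2)\big).$$

So the symmetric nonnegative matrix $\mathsf{DQ}'\mathsf D$, restricted to $s\ge0$, maps the positive vector $e^{s/(2k)}\chi(\kappa s)$ to at most $\lambda$ times itself. By Schur's test, its norm is at most $\lambda$. Since $\omega\sigma=c_0k^{-1/3}$ and $\eta$ is arbitrary, the lemma follows. ∎

**The weights.** Let $J=\ln(n/B)$, which tends to infinity. For $1\le i\le n/2$, set
$$w_i=1-\frac\alpha{\sqrt{i+B}},\qquad w_{n+1-i}=1+\frac\alpha{\sqrt{i+B}}.$$
If $n$ is odd, set the middle weight to 1. The weights sum to $n$. By continuity, we can choose $\alpha\in(0,\sqrt{B+1})$ with
$$-\sum_i\ln w_i=-\sum_{i\le n/2}\ln\Big(1-\frac{\alpha^2}{i+B}\Big)=B .$$

Since $\sum_{i\le n/2}(i+B)^{-1}=J+O(1)$, we have $\alpha^2\le(1+o(1))B/J$. In particular, all weights tend to 1 uniformly. Expanding the logarithm now gives $\alpha^2=(1+o(1))B/J$, which tends to infinity.

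**The scales.** Fix $\eta\in(0,1)$ and put $u_j=(1+\eta)^jB$. For each $j\ge1$ with $u_{j+1}\le n/3$, consider the interval
$$I_j=\{i:u_j\le i+B<u_{j+1}\}$$
and its reflection $n-I_j$. These intervals are disjoint, and there are at least $(2-o(1))J/\eta$ of them.

Uniformly in $j$, we have $|I_j|=(1+o(1))\eta u_j$. On both $I_j$ and its reflection, $a_i\ge(1-o(1))\alpha/(2u_{j+1}^{3/2})$. This lower bound tends to zero uniformly, so there are integers $k_j$ such that $a_i\ge k_j^{-2}$ on both intervals and
$$k_j^{-2}=(1+o(1))\frac{\alpha}{2u_{j+1}^{3/2}}.$$
Uniformly in $j$, they satisfy $k_j\to\infty$ and $k_j=O(u_j^{3/4})=o(|I_j|)$.

**The product bound.** Put $N_j=\lfloor|I_j|/k_j\rfloor$. In each interval, split the first $N_jk_j$ indices into $k_j$ arithmetic progressions with difference $k_j$, and mark one progression uniformly at random. Write $k(i)=k_j$ for the indices of that interval.

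For a nonnegative path, $\sum_ia_iW_i$ is at least the average over markings of $\sum_{i\text{ marked}}W_i/k(i)$. By Jensen's inequality, for every $h$ there is therefore a marking with
$$Z_n^h(a)\le\mathbb E\Big[\prod_{i\text{ marked}}e^{-W_i/k(i)}\mathbf 1\{W_i\ge0\};\ W_n=0\Big].$$

The right side is the $(0,0)$ entry of a product of transition matrices and multiplication operators $\mathsf D_{k(i)}^2$. All of these are contractions on $\ell^2(\mathbb Z)$. Split each $\mathsf D_{k(i)}^2$ into its two factors. Each pair of consecutive marks in an interval then contributes a factor $\mathsf D_{k_j}\mathsf Q_{k_j,H}\mathsf D_{k_j}$, where $H$ is the sum of the intervening intensities.

By Lemma 11, each interval contributes at least
$$(c_0-o(1))(N_j-1)k_j^{-1/3}=(c_0-o(1))\,|I_j|\,k_j^{-4/3}=(c_0-o(1))\frac\eta{1+\eta}\Big(\frac\alpha2\Big)^{2/3}$$
to $-\ln Z_n^h(a)$, uniformly in $h$ and $j$. Summing over the intervals gives
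$$-\ln\sup_hZ_n^h(a)\ge\frac{2c_0-o(1)}{1+\eta}\,J\Big(\frac\alpha2\Big)^{2/3}=\frac{\omega-o(1)}{1+\eta}\,B^{1/3}J^{2/3}.$$
The weights do not depend on $\eta$, so letting $\eta\to0$ proves the proposition. ∎
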